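# SOLVING THE CONTINUOUS KNAPSACK PROBLEM IN LINEAR TIME WITHOUT RECURSION

Claude

*Autonomous unpublished manuscript*

## Abstract

Balas and Zemel showed that the linear programming relaxation of the 0-1 knapsack problem with $n$ variables and positive coefficients can be solved in $O(n)$ time in the worst case, with arithmetic operations and comparisons counted at unit cost. Their proof rests on linear-time median finding. We give a short, self-contained proof that uses neither this result nor the median-of-medians recursion. The pivots come from a sieve, which sorts a list in blocks, keeps every fourth entry, doubles the block size, and repeats. The bounds on the cost and on the error of a pass are both halved each time, even when the blocks are sorted by insertion. The algorithm is deterministic and makes no recursive calls. If the input may be permuted, it needs only a constant number of additional memory cells. The constant in its time bound is larger than that of Balas and Zemel.

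## 1. Introduction

The subject of this note is the linear program

$$\text{(LKP)}\qquad \max\{cx \mid ax\le a_0,\ 0\le x_j\le 1,\ j\in N\},$$

where $N=\{1,\dots,n\}$, and $a_0$ and all $c_j$, $a_j$ are positive. As in [2], an arithmetic operation, a comparison, or the transfer of a number takes constant time.

Dantzig [8] solves (LKP) by sorting the ratios $c_j/a_j$. Balas and Zemel [2, section 3] proved that $O(n)$ operations suffice. Their procedure tests one ratio, the *pivot*, and fixes the variables on one side of it. The difficulty lies in finding a pivot that always fixes a constant fraction of the variables. For this they invoke the median algorithm of Schönhage, Paterson and Pippenger [13].

The simplest complete proof known to us uses instead the median of medians of Blum et al. [3], which can be applied directly to weighted data (see [9, section 17.1]). There the pivot is obtained by running the whole algorithm on an auxiliary instance, formed by the medians of groups of five. Pivot selection and search thus call each other and must be analyzed together, through a recurrence of the form $T(n)\le T(n/5)+T(7n/10+O(1))+O(n)$. The variants in [1], [6] and [14] retain this double recursion. It can be avoided by the factories of [13] or by soft heaps [4], [5], but these require considerably longer proofs.

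We replace it by a single loop, which produces a good pivot without solving any auxiliary instance (see section 3). The analysis of the loop comes down to the fact that among any four consecutive positions, one is a multiple of four. It holds as written for lists of every length, with no rounding neglected and no two-term recurrence to solve. The linear bound then follows by summing a geometric series (see section 4). The remaining ingredient is Dantzig's description of the optimum, which we also prove (see section 2). Storage and constants are discussed in section 5, which is not needed for the proof.

The outer search is that of Balas and Zemel, and the idea behind the sieve also has a history. Regular sampling of sorted blocks, with additive rank errors, is used by Munro and Paterson [12]. Related schemes appear in parallel selection [7] and in the merge-and-reduce construction of $\varepsilon$-approximations [11]. The closest work we know is Brodal's soft sequence heap [4], which merges sorted sequences, periodically prunes every second item, and bounds the accumulated error by a geometric series. Our contribution is a schedule of sampling under which the merging, the data structure and even fast sorting can be dropped, together with the resulting short induction.

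## 2. The Critical Index and the Optimal Solution

Write $i\prec j$ if $c_i/a_i>c_j/a_j$, or if the two ratios are equal and $i<j$. This is a total order on $N$, and testing it takes constant time. All sorting below refers to this order.

For $S\subseteq N$, let $a(S)=\sum_{j\in S}a_j$. If $a(N)<a_0$, then $(1,\dots,1)$ is optimal, so we assume $a_0\le a(N)$. Since the $a_j$ are positive, exactly one $f\in N$ satisfies

$$a(\{j\mid j\prec f\})<a_0\le a(\{j\mid j\preceq f\}).\tag{1}$$

We call $f$ the *critical index*.

**Proposition 1** (Dantzig). *An optimal solution to (LKP) is given by*

$$\bar x_j=1\ \ (j\prec f),\qquad \bar x_j=0\ \ (j\succ f),\qquad \bar x_f=\frac{a_0-a(\{j\mid j\prec f\})}{a_f}.$$

*Proof.* By (1), $\bar x$ is feasible, and $a\bar x=a_0$. Let $\lambda=c_f/a_f$ and let $x$ be feasible. For every $j$ we have $(c_j-\lambda a_j)(\bar x_j-x_j)\ge0$, since both factors are nonnegative if $j\prec f$, both are nonpositive if $j\succ f$, and the first vanishes if $j=f$. Summing over $j$ gives $c\bar x-cx\ge\lambda(a_0-ax)\ge0$. ∥

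Once $f$ is known, one pass over the data yields $\bar x$. It remains to find $f$.

## 3. A Sieve That Yields an Approximate Median

The input to the sieve is a nonempty list $L$ of distinct indices and an integer $k\ge4$.

**Procedure 1.**

1. If $|L|\le k$, sort $L$ and return the entry in position $\lceil |L|/2\rceil$.

2. Otherwise cut $L$ into blocks of $k$ entries, the last one possibly shorter, and sort each block. Let $L'$ be the list of the 4th, 8th, 12th, … entries of all the blocks. Set $L\leftarrow L'$, $k\leftarrow 2k$, and go to 1.

In step 2 we have $1\le|L'|\le|L|/4$, so the procedure terminates. The blocks are made to grow so that the errors of successive passes have a small sum. The list is made to shrink faster than the blocks grow, so that sorting by insertion is affordable.

**Proposition 2.** *Started with a list $L$ of $m$ entries and block size $k\ge 4$, Procedure 1 performs $O(mk)$ operations. It returns an entry $p$ with at most*

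$$\left(\frac12+\frac{12}{k}\right)m$$

*entries of $L$ on either side of it in the order $\prec$.*

*Proof.* Insertion sorting costs $O(k)$ per entry, so a pass costs $O(|L|\,k)$. The product $|L|\,k$ is at least halved from each pass to the next. Hence the total cost is $O(mk)$.

We prove the second claim for all $k\ge4$ by induction on $m$. If $m\le k$, at most $m/2$ entries lie on either side of $p$. Let $m>k$, and let $I$ be either $\{j\mid j\prec p\}$ or $\{j\mid j\succ p\}$. The members of $I$ in a sorted block occupy consecutive positions. So if $s$ of them are kept, the block contains at most $4s+3$ of them. There are $\lceil m/k\rceil\le 2m/k$ blocks, and therefore

$$|I\cap L|\le 4\,|I\cap L'|+\frac{6m}{k}.$$

The procedure continues with $L'$ and $2k$. By the induction hypothesis and $4|L'|\le m$,

$$|I\cap L|\le 4\left(\frac12+\frac{6}{k}\right)|L'|+\frac{6m}{k}\le\left(\frac12+\frac{12}{k}\right)m.\qquad ∥$$

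For $k=48$, the cost is $O(m)$, and at most $3m/4$ entries lie on either side of $p$.

## 4. Solving (LKP) Without Recursion

The procedure below is the search of [2], with its pivots supplied by the sieve. The set $F$ contains the indices that are still free, and $b$ is the remaining capacity.

**Procedure 2.**

0. Set $F\leftarrow N$ and $b\leftarrow a_0$.

1. Apply Procedure 1 to a list of $F$, with $k=48$, to obtain $p$. Form
$$F^-=\{j\in F\mid j\prec p\},\qquad F^+=\{j\in F\mid j\succ p\},\qquad S=a(F^-).$$

2. If $S\ge b$, set $F\leftarrow F^-$ and go to 1.

   If $S+a_p<b$, set $F\leftarrow F^+$, $b\leftarrow b-S-a_p$, and go to 1.

   Otherwise stop and return $p$.

**Theorem.** *For any positive data, (LKP) can be solved deterministically with $O(n)$ operations in the worst case.*

*Proof.* By section 2, it suffices to show that Procedure 2 returns $f$ after $O(n)$ operations.

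We claim that at the start of each iteration, $F$ is an interval of $(N,\prec)$ containing $f$, and $a_0-b$ is the total weight of the indices preceding $F$. This is true initially. When it holds,

$$a(\{j\mid j\prec p\})=a_0-b+S.$$

Comparing with (1), we see that the three cases of step 2 are $f\prec p$, $f\succ p$ and $f=p$, respectively. The first two preserve the claim, and the third returns $f$.

By Proposition 2, an iteration costs at most $C|F|$ operations for an absolute constant $C$, and it either stops or leaves at most $\frac34|F|$ free indices. The total is therefore at most

$$Cn\left(1+\frac34+\left(\frac34\right)^2+\cdots\right)=4Cn.\qquad ∥$$

The two procedures use the ratios only through the order $\prec$. With all $a_j=1$ and $a_0=\lceil n/2\rceil$, they find the median of any $n$ ordered keys in linear time. Thus the linear bound for the procedure of [2] in its original form, with exact medians as pivots, also follows without appeal to [3] or [13].

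## 5. Storage Requirements and Operation Counts

Since there is no recursion, there is no stack to store. Linear-time selection in constant extra space is known [10]; here it needs no additional idea.

**Proposition 3.** *Suppose the records $(j,c_j,a_j)$ are held in an array that may be permuted, and that a memory cell holds one number. Then $f$ and $\bar x_f$ can be found with $O(n)$ operations and $O(1)$ additional cells.*

*Proof.* Keep $F$ as a segment of the array, and $L$ as an initial part of that segment. Insertion sorts each block in place. To form $L'$, scan $L$ from left to right and exchange the $i$th entry kept with the $i$th entry of the segment. Such an exchange never disturbs an entry not yet scanned. The segment $F$ is split around $p$ by exchanges in the same way. Apart from the array, only $k$, $b$, $S$, the pivot and a fixed number of pointers and temporaries are stored. At termination, $\bar x_f=(b-S)/a_p$. ∥

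We have chosen the parameters for ease of proof. A pass of the sieve makes at most $|L|\,k/2$ tests of $\prec$, so an iteration of Procedure 2 makes at most $48|F|+|F|$ of them, and the whole procedure at most $196n$. The count in [2] has the smaller leading term of $n$ divisions and $10n$ other operations. It is obtained by charging three comparisons per entry for a median, which is the asymptotic bound of [13]. We recover the $O(n)$ theorem in full, but not that constant.

## References

[1] A. Alexandrescu, "Fast Deterministic Selection." *Proceedings of SEA 2017*, 24:1–24:19.

[2] E. Balas and E. Zemel, "Solving Large Zero-One Knapsack Problems." Management Sciences Research Report No. 408, Carnegie-Mellon University, revised July 1977.

[3] M. Blum, R.W. Floyd, V. Pratt, R.L. Rivest and R.E. Tarjan, "Time Bounds for Selection." *Journal of Computer and System Sciences*, 7, 1973, 448–461.

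[4] G.S. Brodal, "Soft Sequence Heaps." arXiv:2008.05398, 2020.

[5] B. Chazelle, "The Soft Heap: An Approximate Priority Queue with Optimal Error Rate." *Journal of the ACM*, 47, 2000, 1012–1027.

[6] K. Chen and A. Dumitrescu, "Selection Algorithms with Small Groups." arXiv:1409.3600, revised 2019.

[7] R. Cole, "An Optimally Efficient Selection Algorithm." *Information Processing Letters*, 26, 1988, 295–299.

[8] G.B. Dantzig, "Discrete-Variable Extremum Problems." *Operations Research*, 5, 1957, 266–277.

[9] B. Korte and J. Vygen, *Combinatorial Optimization: Theory and Algorithms*, 5th edition. Springer, 2012.

[10] T.W. Lai and D. Wood, "Implicit Selection." *Proceedings of SWAT 88*, Lecture Notes in Computer Science 318, 14–23.

[11] J. Matoušek, "Approximations and Optimal Geometric Divide-and-Conquer." *Journal of Computer and System Sciences*, 50, 1995, 203–208.

[12] J.I. Munro and M.S. Paterson, "Selection and Sorting with Limited Storage." *Theoretical Computer Science*, 12, 1980, 315–323.

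[13] A. Schönhage, M. Paterson and N. Pippenger, "Finding the Median." *Journal of Computer and System Sciences*, 13, 1976, 184–199.

[14] O. Serang, "Median of Heaps: Linear-Time Selection by Recursively Constructing Binary Heaps." arXiv:2304.12313, 2023.
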